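# Exact Density Peaks Without Exact Densities: Near-Linear Time for Every Planar Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-Peaks Clustering (DPC) selects its cluster centers by comparing local densities. Existing algorithms that guarantee the exact centers first compute the exact density of every point. In the plane, the best known time for this is about $n^{4/3}$. We ask whether this step is necessary when the dataset is an i.i.d. sample, and we show that it is not.

For every distribution on the plane and every constant $\gamma>0$, our algorithm finds the exact centers of the sample in $O(n^{1+\gamma})$ time with high probability. It needs no smoothness or separation assumption, and the parameters may be chosen after the data are seen. In dimension $d$, the exponent drops from $2d/(d+1)$ to $2k/(k+1)$, where $k=\lceil d/2\rceil$. The proof combines a distribution-free isolation theorem with a range counting algorithm whose error is below the square root of each count. In contrast, finding the centers of a worst-case input and computing all densities of an i.i.d. input are both at least as hard as Hopcroft's problem.

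## 1 Introduction

Density-based clustering divides a set $P$ of $n$ points in $\mathbb R^d$ according to where the points concentrate. This paper studies the cost of locating those concentrations exactly.

**DPC framework.** DPC [21] gives each point a *local density* $\rho$, which counts the points within a cutoff $d_{cut}$, and a *dependent distance* $\delta$, which is the distance to the nearest denser point. Points with large $\rho$ and large $\delta$ become *cluster centers*. The recommended cutoff makes the average density $\rho_{avg}$ one or two percent of $n$, so $\rho_{avg}=\Theta(n)$ is a standard case.

**Motivation.** Amagata and Hara [3] offer two approximation algorithms with complementary strengths.

*Exact centers, at the price of all densities.* Approx-DPC returns the exact centers and the exact long dependency links, which they call the stem. To secure this, it computes all $n$ densities exactly.

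*Linear time, at the price of the guarantee.* S-Approx-DPC examines one point per grid cell. They argue that it scales almost linearly when the data distribution stays fixed, but its centers can be wrong.

This suggests a question that, to our knowledge, has not been asked. *When the data come from a distribution, can we have exact centers and almost linear time together?*

**Example 1.** Let $P$ be uniform in a square. All points away from the boundary have the same expected density, so sampling noise alone decides which one is densest. Even knowing the distribution does not identify the winner.

The same noise turns out to help. It prevents many substantially different balls from being nearly tied for first place, and similar balls can be compared cheaply.

**Table 1.** Time bounds for exact cluster centers of an i.i.d. sample. Here $d$ is fixed, $k=\lceil d/2\rceil$, and $\gamma>0$ is any constant.

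| Algorithm | Time | $d=2$, $\rho_{avg}=\Theta(n)$ |
|---|---|---|
| Ex-DPC, Approx-DPC [3], under their assumptions | $O(n(n^{1-1/d}+\rho_{avg}))$ | $O(n^2)$ |
| Huang et al. [13], locally uniform data | $O(\min\{n(n^{1-1/d}+\rho_{avg}),\,n\rho_{avg}\log n\})$ | $O(n^2)$ |
| Batched range counting (§2.2) | $O(n^{2d/(d+1)+\gamma})$ | $n^{4/3+o(1)}$ |
| **Stem-DPC, every distribution** | $O(n^{1+\gamma}\rho_{avg}^{(k-1)/(k+1)})$ | $O(n^{1+\gamma})$ |

**Contributions.**

- *Sqrt-Count* (§3) estimates $n$ ball counts, each to within its own square root, in $O(n^{2k/(k+1)+\gamma})$ time.
- *Top-Search* (§4) finds the exact densest point of a region. Its analysis rests on an isolation theorem for arbitrary set systems and distributions (Theorem 2).
- *Stem-DPC* (§5) computes the exact centers within the bound of Table 1, and the exact stem with one more logarithmic factor (Theorem 3).
- *Hardness* (§6). Unless Hopcroft's problem has a near-linear algorithm, the planar result extends neither to worst-case inputs nor to computing all densities.

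These results are asymptotic. The hidden constants are large, and we report no experiments. §2 gives definitions and related work, and §7 concludes.

## 2 Preliminary

### 2.1 Problem Definition

Let $P$ be a multiset of $n$ points in $\mathbb R^d$, with $d\ge2$ fixed. Let $B_p$ be the open ball of radius $d_{cut}$ around $p$.

**Definition 1 (Local density).** The local density of $p$ is $\rho(p)=|P\cap B_p|$. A point is *higher* than another if its density is larger. Ties are broken by any given total order.

**Definition 2 (Dependent point).** The dependent point of $p$ is a nearest higher point, and $\delta(p)$ is the distance to it. The highest point has $\delta=\infty$.

**Definition 3 (Cluster center and stem).** Given $\rho_{min}$ and $\delta_{min}>d_{cut}$, a point is a cluster center if $\rho\ge\rho_{min}$ and $\delta\ge\delta_{min}$. The stem is the set of points with $\delta\ge d_{cut}$.

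**Assumption 1.** The points of $P$ are drawn independently from one probability measure $\mu$.

The measure is unknown, may have atoms, and may depend on $n$. Assumption 1 is used only to bound the running time.

We work on a real RAM with the floor function and random integers. Put
$$k=\lceil d/2\rceil,\qquad \alpha=\frac{2k}{k+1}.$$
Let $\gamma>0$ be a small constant. "W.h.p." means with probability at least $1-n^{-C}$, for any constant $C$ fixed in advance. Hidden constants depend only on $d,\gamma,C$, and $n$ is sufficiently large in terms of these.

### 2.2 Straightforward Algorithm

Standard range searching computes all densities in $O(n^{2d/(d+1)+\gamma})$ time [2], and in $n^{4/3+o(1)}$ time in the plane [14]. Then take a grid whose cells have diameter $\delta_{min}$. Only the highest point of a cell can be a center, and scanning the nearby cells settles each candidate. This second step takes $O(n\log n)$ time, so the densities are the bottleneck.

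### 2.3 Related Work

**Density-peaks clustering.** The closest work is [3], from which we take the grid and the goal of preserving the centers and the stem. Huang, Yu and Shun [13] improve its parallelism and give an average-case analysis under local uniformity. Their algorithms also compute every density.

**Approximate counting.** Aronov and Har-Peled [4] obtain relative error $\epsilon$ from about $\epsilon^{-2}$ emptiness queries. At our accuracy, this overhead would be as large as the count itself. Matheny and Phillips [17] alternate cuttings with subsampling. In the plane, this gives additive error $\sqrt n\,\mathrm{polylog}\,n$ for halfplanes in near-linear time, and hence approximate maxima. Sqrt-Count combines their idea with the random-sampling approach to bichromatic closest pairs [1], so that the error scales with each individual count.

**Isolation.** Random weights isolate an optimum [19], and smoothed analysis quantifies the gaps between the best solutions [6, 22]. Those bounds lose polynomial factors in the number of weights, which we cannot afford. Belloni, Fang and Shen [7] bound the probability that two Gaussian maxima are close. Cube-root asymptotics [15] localizes an empirical maximizer when the population maximum is nondegenerate. Our proof uses a shifting argument in the spirit of Nazarov [20] and the ball carving of Linial and Saks [16].

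**Hardness.** Hopcroft's problem asks whether one of $n$ points lies on one of $n$ lines. It can be solved in $O(n^{4/3})$ time [8], and Erickson [10] proved a matching bound for partitioning algorithms. Gan and Tao [11] used it to explain the cost of DBSCAN.

## 3 Sqrt-Count

Let $Q$ and $X$ be multisets of at most $s$ points each. A pair $(q,x)$ is an *edge* if its distance is less than $d_{cut}$. Everything below also holds if the edges are instead the pairs at distance at least $d_{cut}$. We want to estimate the degree $\deg_X(q)$ of every $q\in Q$.

**Main idea.** Queries with few edges lie, after lifting, mostly in one convex polytope, which is cheap to subdivide. Queries with many edges need a finer subdivision, but they tolerate subsampling of $X$. Both cases lead to the exponent $\alpha$.

**Partitioning.** Map $u$ to $(u,|u|^2)\in\mathbb R^{d+1}$. Map $v$ to the hyperplane
$$\{(x,x_{d+1}) : x_{d+1}=2\langle v,x\rangle-|v|^2+d_{cut}^2\}.$$
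The position of the point relative to the hyperplane determines whether $(u,v)$ is an edge. A hyperplane *crosses* a relatively open simplex if it meets it without containing it. We use three standard facts, inside a bounding simplex and with bottom-vertex triangulations.

- **(F1)** Sample $t=\Theta(r\log r)$ members of a multiset $V$ of hyperplanes. With probability at least $3/4$, every simplex crossed by no sampled hyperplane is crossed by at most $|V|/r$ members of $V$ [9, 12].
- **(F2)** An intersection of $t$ closed halfspaces in $\mathbb R^{d+1}$ can be triangulated with $O(t^k)$ simplices [18].
- **(F3)** In an arrangement of $t$ hyperplanes in $\mathbb R^{d+1}$, the closures of the cells meeting a convex surface can be triangulated with $O(t^d\log t)$ simplices in total [5].

A *block* is a product set of pairs. It is *resolved* if it is known to consist only of edges or only of non-edges, and *open* otherwise.

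**Lemma 1.** *Let $r$ be a large constant, $|U|\le M$ and $|V|\le N$, where $r,M,N$ are powers of two and $M,N\ge r^{2k}$. We can partition $U\times V$ into $O(1)$ blocks in either of the following ways.*

*(a) There are at most $r^{2k}\,\mathrm{polylog}\,r$ open blocks. Their $U$-sides are disjoint and have size at most $M/r^{2k}$. Their $V$-sides have size at most $|V|/r$.*

*(b) Provided that there are at most $2|U||V|/r^{k+2}$ edges, there are at most $r^k\,\mathrm{polylog}\,r$ open blocks, with sides of size at most $M/r^k$ and $N/r$.*

*An attempt takes $O(M+N)$ time and succeeds, verifiably, with probability at least $1/2$.*

*Proof.* Sample $t$ hyperplanes of $V$ as in (F1).

(a) Apply (F3) to the paraboloid. Spheres are nowhere dense, so each lifted $u$ lies in the closure of a cell meeting the paraboloid. Assign it to one relatively open simplex containing it. The points assigned to a simplex form an open block with the hyperplanes crossing it, and two resolved blocks with the others. Cutting the $U$-sides down to size $M/r^{2k}$ adds at most $r^{2k}$ open blocks. The count follows from $d\le2k$.

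(b) The expected number of $u$ adjacent to a sampled element is at most $2tM/r^{k+2}\le M/(4r^k)$. With probability at least $3/4$, there are at most $M/r^k$ of them. They form $r$ open blocks, with $V$ cut into $r$ pieces. All other $u$ lie in one intersection of $t$ closed halfspaces. Treat them as in (a), using (F2) and pieces of size $M/r^k$. ∎

**Algorithm.** Fix powers of two $r\ll R$, and put $\tau=r^{-k-2}$ and $\theta=\tau R/2$. A subproblem consists of sets $Q,X$, size bounds $(M,N)$ and a weight $w$. Initially $w=1$, and $M=N$ is $s$ rounded up to a power of two.

Each query has a counter. Whenever a block $Q'\times X'$ is resolved as all edges, every $q\in Q'$ gains $w|X'|$. If $X$ is empty or $\min(M,N)<R^{2k+1}$, we resolve all pairs directly. Otherwise we proceed as follows.

1. *Classify.* Lemma 1(a), with $U=Q$ and parameter $1/\tau$, gives a lower bound on each $\deg_X(q)$ that is short by at most $\tau|X|$. Call $q$ *heavy* if this bound is at least $\tau|X|$, and *light* otherwise. A light query has degree below $2\tau|X|$.

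2. *Split the light queries.* Apply Lemma 1(b) to them and $X$. The queries play the role of $U$ if $M\ge N$, and $X$ does otherwise. The open blocks become children of weight $w$, with bounds $(M/r^k,N/r)$ or $(M/r,N/r^k)$ respectively.

3. *Split the heavy queries.* Use Lemma 1(a) with parameter $R$. The *load* of $q$ is the number of pairs $(q,x)$ in open blocks.
   - If $M\ge N$, let $U$ be the heavy queries. Every load is at most $|X|/R$.
   - If $M<N$, let $U=X$. The average load is at most $|X|/R$, so at least half of the queries have load at most $2|X|/R$. Keep the partition for these queries, and repeat on the others. After $\log_2(R\theta)$ rounds, at most $M/(R\theta)$ queries are left. Pair them with $R^{2k}$ pieces of $X$, giving children of weight $w$ and bounds $(M/(R\theta),N/R^{2k})$.

4. *Thin.* In each open block kept from Lemma 1(a) in step 3, divide the $X$-side into packets of $\theta$ points. Resolve the fewer than $\theta$ remaining points directly. Keep one uniformly random point of each packet. This gives a child of weight $\theta w$, with bounds $(M/R^{2k},N/(R\theta))$ if $M\ge N$ and $(M/R,N/(R^{2k}\theta))$ otherwise.

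We allow $O(\log n)$ attempts for each use of Lemma 1. For $s\le n^{O(1)}$, all uses succeed w.h.p.

**Lemma 2.** *For suitable $r$ and $R$, the recursion takes $O(s^{\alpha+\gamma}\log n)$ time.*

*Proof.* In a child, the ratio $M/N$ is multiplied by a factor in $[R^{-2k},1]$ if $M\ge N$, and in $[1,R^{2k}]$ otherwise. It therefore stays in $[R^{-2k},R^{2k}]$, and a subproblem costs $O(\sqrt{MN}\log n)$ apart from its children.

Let $\beta=(\alpha+\gamma)/2>1/2$. Step 2 creates $r^k\,\mathrm{polylog}\,r$ children and divides $MN$ by $r^{k+1}$. Steps 3 and 4 create $R^{2k}\,\mathrm{polylog}\,R$ children and divide $MN$ by $R^{2k+1}\theta=\tau R^{2k+2}/2$. The sum of $(MN)^\beta$ over the children, relative to the parent, is thus at most
$$r^{-(k+1)\gamma/2}\,\mathrm{polylog}\,r+(2/\tau)^\beta R^{-(k+1)\gamma}\,\mathrm{polylog}\,R.$$
Choose $r$ and then $R$ to make this at most $1/2$, and sum over the levels. ∎

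**Lemma 3.** *If $s\le n^{O(1)}$, then w.h.p. each final counter differs from the original degree $\deg(q)$ by $O(\sqrt{\deg(q)}\log n)$.*

*Proof.* Fix $q$. Consider its counter plus the weighted number of its edges in pending blocks and subproblems. This quantity starts at $\deg(q)$ and ends at the final counter. Only thinning changes it, and each packet changes it by a conditionally centered amount of magnitude at most $\theta w$.

If $q$ takes part in thinning in a subproblem, the number of its packets there is at most
$$\frac{2|X|}{R\theta}=\frac{\tau|X|}{\theta^2}\le\frac{\deg_X(q)}{\theta^2}.$$
So their squared increment bounds sum to at most $w^2\deg_X(q)$. Each packet leaves one point, so the values of $w^2\deg_X(q)$ in the children also sum to at most the parent's value. The latter also holds when $q$ is not thinned, because its children then have weight $w$ and disjoint $X$-sides.

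By induction, the squared increment bounds sum to at most $\deg(q)$ on each of the $O(\log n)$ levels. The Azuma–Hoeffding inequality completes the proof. ∎

**Analysis.** To reduce the error, replace each $x\in X$ by $\Theta(\epsilon^{-2}\log^2n)$ copies and rescale the counters. Lemmas 2 and 3 give the following.

**Theorem 1 (Sqrt-Count).** *Let $s\le n$ and $1/n\le\epsilon\le1$. In $O((s/\epsilon^2)^{\alpha+\gamma}\,\mathrm{polylog}\,n)$ time, we can w.h.p. estimate every $\deg_X(q)$ to within $\epsilon\sqrt{\deg_X(q)}$.*

## 4 Top-Search

Top-Search finds the highest point of $P$ in a given ball. It estimates *differences* of densities. The error then depends only on
$$h(p,q)=|P\cap(B_p\triangle B_q)|,$$
which can be far smaller than either density.

### 4.1 Data Structure

As in [3], we use a grid of half-open cubes of side $d_{cut}/\sqrt d$. Two points of one cell are at distance less than $d_{cut}$. For a non-empty cell $c$, let $P(c)$ be its points, and let $p^*(c)$ be the highest of them. Let $X(c)$ be the points in the $O(1)$ cells within $d_{cut}$ of $c$, and put $s_c=|X(c)|$.

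We have $\sum_c|P(c)|^2\le n\rho_{avg}$. Since $0\le\alpha-1<1$, Jensen's inequality gives
$$\sum_c s_c^\alpha=O\Big(\sum_c|P(c)|^\alpha\Big)=O(n\rho_{avg}^{\alpha-1}).\tag{1}$$

### 4.2 Highest Point Computation

Given a ball $B$, we handle each non-empty set $Q=P(c)\cap B$ separately. We then compute the density of each winner by scanning $X(c)$, and compare the winners. Define
$$\mathrm{Near}_Q(g)=\{q\in Q:\rho(q)\ge\max\nolimits_Q\rho-g\}.$$

**Algorithm.** Set $\epsilon=n^{-\gamma}$ and $S=Q$. For $g=2^{\lceil\log_2n\rceil},\dots,2,1$, run the following round, starting with no estimates.

1. Choose a point $p\in S$ without an estimate, called an *anchor*. Compute $\rho(p)$ by scanning $X(c)$, and use it as the estimate for $p$.
2. For all $q\in S$, estimate $|P\cap(B_q\setminus B_p)|$ and $|P\cap(B_p\setminus B_q)|$. This takes one call to Sqrt-Count on $X(c)\setminus B_p$, and one with the complementary edge relation on $X(c)\cap B_p$. Denote the results by $\hat u$ and $\hat v$.
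3. If $q$ has no estimate and $\hat u+\hat v\le g^2/(512\epsilon^2)$, give it the estimate $\rho(p)+\hat u-\hat v$.
4. Repeat steps 1–3 until all of $S$ has estimates. Then discard the points whose estimate is more than $g/4$ below the largest one.

After the last round, return the best survivor in the tie-breaking order.

**Lemma 4.** *Suppose that all calls to Sqrt-Count succeed. Then the highest point of $Q$ is returned. The anchors of round $g$ lie in $\mathrm{Near}_Q(g)$, and any two of them satisfy $h>g^2n^{2\gamma}/768$.*

*Proof.* Write $h=h(p,q)$. Both $\hat u+\hat v$ and $\hat u-\hat v$ have error at most $2\epsilon\sqrt h$, which is at most $h/2$ because $h$ is an integer. If $q$ passes the test in step 3, then $h\le g^2/(256\epsilon^2)$, so its estimate has error at most $g/8$. If it fails, then $h>g^2/(768\epsilon^2)$.

Step 4 therefore keeps every point of maximum density, and keeps only points of $\mathrm{Near}_Q(g/2)$. Densities are integers, so exactly the maximizers survive round $g=1$. ∎

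### 4.3 Isolation

It remains to show that there are few anchors. This part uses no geometry.

Let $Z_1,\dots,Z_m$ be independent with law $\mu$ on any probability space. Let $(E_j)_{j\in J}$ be measurable sets, let $(a_j)_{j\in J}$ be real numbers, and assume $m,|J|\le n$. Define
$$Y_j=a_j+|\{i:Z_i\in E_j\}|,\qquad \nu=m\mu,\qquad D(j,u)=\nu(E_j\triangle E_u).$$
The function $D$ is a pseudometric bounded by $n$.

We first show that a small change of $\mu$ can favor any chosen group of indices over almost all of its competitors.

**Lemma 5.** *Fix $\eta\in(0,1)$, and let $b=n^\eta$ with $n$ large. For every $K\ge1$, we can partition $J$ into at most $b^3$ classes, and each class $F$ into groups of diameter at most $bK$, with the following property. Each $u\in F$ has a list $\Lambda(u)$ of at most $b$ groups of $F$, and each group $A$ has a function $\varphi_A$, such that*
$$\int\varphi_A\,d\nu=0,\qquad|\varphi_A|\le1/K,\qquad\int|\varphi_A|\,d\nu\le b^2,\tag{2}$$
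$$\int_{E_j}\varphi_A\,d\nu-\int_{E_u}\varphi_A\,d\nu\ge1\quad\text{whenever } j\in A\subseteq F,\ u\in F,\ A\notin\Lambda(u).\tag{3}$$

*Proof.* Let $\sigma_i=2^iK$ for $i\ge0$.

*Classes.* The *profile* of $j$ is the function
$$f(i)=\big\lfloor\log_b|\{u\in J:D(j,u)\le\sigma_i\}|\big\rfloor.$$
It is nondecreasing, lies in $[0,1/\eta]$, and is constant for $i\ge\log_2n$. There are thus $\mathrm{polylog}\,n$ profiles. We first partition $J$ by profile.

For a given profile, call $i\ge5$ *flat* if $f(i-5)=f(i+2)$. At most $7/\eta$ indices $i\ge5$ are not flat. For flat $i$ we have:

> (∗) If members of the class have pairwise distances above $\sigma_i/16$, and all lie within $2\sigma_i$ of one member, then there are at most $b$ of them.

Indeed, their balls of radius $\sigma_{i-5}$ are disjoint and each has at least $b^{f(i)}$ elements. They all lie in a ball of radius $\sigma_{i+2}$ with fewer than $b^{f(i)+1}$ elements.

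For each non-flat $i\ge5$, we refine the class by ball carving. Among the remaining members, choose a *pivot* $v$. Take the least integer $e\ge0$ such that the ball of radius $2\sigma_i(e+1)$ around $v$ has at most twice as many remaining members as the ball of radius $2\sigma_ie$. Then $e\le\log_2n$. Color the inner ball, remove the outer ball, and continue until nothing remains. This colors at least half of the members. Repeat on the uncolored members with a new color.

We use $O(\log n)$ colors, and two members of one color within distance $2\sigma_i$ share their pivot. Refine by color and by $\lfloor2D(j,v)/\sigma_i\rfloor$, where $v$ is the pivot of $j$. The latter takes $O(\log n)$ values.

Finally, refine by $\lfloor b^2\mu(E_j)\rfloor$. The total number of classes is $b^2\,\mathrm{polylog}\,n\le b^3$.

*Groups.* Fix a final class $F$. Let $i_0$ be its least flat index, and put $\sigma=\sigma_{i_0}$, so that $32K\le\sigma\le bK$. Choose a maximal set of *representatives* in $F$ with pairwise distances above $\sigma/16$. Form the groups by assigning each member to a representative within $\sigma/16$. Let $\Lambda(u)$ list the groups whose representative is within $\sigma$ of $u$. By (∗), $|\Lambda(u)|\le b$.

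*Functions.* Let $z$ represent $A$. For each $i\ge i_0$ with $\sigma_i<n$, we construct a set $U_i$ with $\nu(U_i)\le2b\sigma_i$ and
$$\nu\big(U_i\cap(E_z\triangle E_u)\big)\ge\sigma_i/4\quad\text{for all }u\in F\text{ with }\sigma_i<D(z,u)\le2\sigma_i.\tag{4}$$
We use the identity
$$\nu\big((E_z\triangle E_v)\cap(E_z\triangle E_u)\big)=\tfrac12\big(D(z,v)+D(z,u)-D(v,u)\big).$$

- If $i$ is flat, take a maximal subset of the indices $u$ in (4) with pairwise distances above $\sigma_i/16$. By (∗), it has at most $b$ elements $v$. Let $U_i$ be the union of their sets $E_z\triangle E_v$. Each $u$ is within $\sigma_i/16$ of some $v$, so the identity gives (4).
- If $i$ is not flat, let $U_i=E_z\triangle E_v$, where $v$ is the pivot of $z$. Its measure is at most $2\sigma_i\log_2n$. Each $u$ in (4) has the same pivot, and $|D(z,v)-D(u,v)|<\sigma_i/2$. The identity again gives (4).

Put $\omega=\max_i(8/\sigma_i)\mathbf 1_{U_i}$, or $\omega=0$ if there is no such $i$. Then $\omega\le8/\sigma$ and $\int\omega\,d\nu=O(b\log n)\le b^2/2$. Let $\psi=\omega$ on $E_z$ and $\psi=-\omega$ elsewhere. For $j$ and $u$ as in (3), we have $D(z,j)\le\sigma/16$ and $D(z,u)>\sigma$. Hence
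$$\int_{E_j}\psi\,d\nu-\int_{E_u}\psi\,d\nu=\int_{E_z\triangle E_u}\omega\,d\nu-\int_{E_z\triangle E_j}\omega\,d\nu\ge2-\tfrac12.$$
Set $\varphi_A=\psi-\int\psi\,d\mu$. This satisfies (2). The centering changes the last difference by at most $|\int\psi\,d\nu|\cdot|\mu(E_j)-\mu(E_u)|\le\frac12$, which proves (3). ∎

**Theorem 2 (Distribution-free isolation).** *Fix $\gamma\in(0,1)$ and $C>0$, and let $n$ be large in terms of these alone. For every $g\ge1$, with probability at least $1-n^{-C}$, the set*
$$\{j:Y_j\ge\max\nolimits_uY_u-g\}$$
*can be covered by at most $n^\gamma$ sets of $D$-diameter at most $g^2n^\gamma$.*

*Proof.* Let $L=\lceil2(C+3)/\gamma\rceil$. Apply Lemma 5 with $\eta=\gamma/(12L+1)$ and $K=g^2b^{12L}$. The groups have diameter at most $bK=g^2n^\gamma$.

Fix a class $F$. Call one of its groups *high* if it contains some $j$ with $Y_j\ge\max_{u\in F}Y_u-g$. Let $H$ be the number of high groups. We bound $\mathbb E H^L$ by showing that a slight change of $\mu$ makes a tuple of high groups decodable from the scores.

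*Decoding.* Put $G_i=gb^{6L-3i}$ for $1\le i\le L$. For $y\in\mathbb R^F$ and a tuple of groups $\mathbf A=(A_1,\dots,A_L)$, let $u_i$ be the first maximizer, over $u\in F$, of
$$y_u-\sum_{i'<i}G_{i'}\int_{E_u}\varphi_{A_{i'}}\,d\nu.\tag{5}$$
Say that $y$ *accepts* $\mathbf A$ if $A_i\in\Lambda(u_i)$ for all $i$. Since $u_i$ depends only on $y,A_1,\dots,A_{i-1}$, each $y$ accepts at most $b^L$ tuples.

*Changing the measure.* Fix $\mathbf A$, and let $\varphi=\sum_iG_i\varphi_{A_i}$. By (2),
$$|\varphi|\le\frac{2G_1}K\le\frac1b,\qquad\int|\varphi|\,d\nu\le2G_1b^2,\qquad\int\varphi^2\,d\nu\le\frac{4G_1^2b^2}K\le1.$$
In particular, $(1+\varphi)\mu$ is a probability measure. Couple each $Z_i$, independently and maximally, with a variable $Z_i'$ of this law. Let $Y'$ be the resulting scores.

The difference $Y'_u-Y_u$ is a sum of independent terms in $\{-1,0,1\}$. It has mean $\int_{E_u}\varphi\,d\nu$ and variance at most $\frac12\int|\varphi|\,d\nu\le gb^{6L-1}$. By Bernstein's inequality, all these differences are within $G_L/8=gb^{3L}/8$ of their means, except with probability $ne^{-\Omega(b)}$.

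Suppose that this happens and that all $A_i$ are high for $Y$. For $y=Y'$, expression (5) equals
$$Y_u+G_i\int_{E_u}\varphi_{A_i}\,d\nu$$
up to an error of at most $G_L/8+b^2\sum_{i'>i}G_{i'}\le G_i/4$. Take $j\in A_i$ witnessing that $A_i$ is high. By (3), its value in (5) exceeds that of every $u$ with $A_i\notin\Lambda(u)$, by at least $G_i-g-G_i/2>0$. So $Y'$ accepts $\mathbf A$, and
$$\Pr[\text{all }A_i\text{ are high}]\le\Pr[Y'\text{ accepts }\mathbf A]+ne^{-\Omega(b)}.\tag{6}$$

*Changing back.* The likelihood ratio is $W=\prod_{i\le m}(1+\varphi(Z_i))$. Let $\ell=L+2$. Since $\ell|\varphi|\le1$, we have $(1+\varphi)^\ell\le1+\ell\varphi+\ell^2\varphi^2$, and so $\mathbb EW^\ell\le e^{\ell^2}$. Splitting on whether $W\le n$ gives
$$\Pr[Y'\text{ accepts }\mathbf A]\le n\Pr[Y\text{ accepts }\mathbf A]+e^{\ell^2}n^{-L-1}.\tag{7}$$

Sum (6) and (7) over the at most $n^L$ tuples. This gives $\mathbb EH^L\le nb^L+o(1)$. By Markov's inequality,
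$$\Pr[H>bn^{\gamma/2}]\le2n^{1-\gamma L/2}\le2n^{-C-2}.$$
There are at most $n$ non-empty classes. So with probability at least $1-n^{-C}$, there are at most $b^4n^{\gamma/2}\le n^\gamma$ high groups in total. They cover the set in the statement. ∎

### 4.4 Analysis

To apply Theorem 2, we must handle two dependencies. The balls are centered at sample points, and the search regions and the cutoff may be chosen from the sample.

**Lemma 6.** *Under Assumption 1, the following holds w.h.p., simultaneously for every $d_{cut}$, every intersection $Q$ of $P$ with a grid cell and a ball, and every $g\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. The set $\mathrm{Near}_Q(g)$ contains at most $2n^\gamma$ points with pairwise $h>g^2n^{2\gamma}/768$.*

*Proof.* We prove this with arbitrary axis-parallel half-open cubes in place of grid cells. Raising $d_{cut}$ to the least pairwise distance that is at least $d_{cut}$ changes neither $\rho$ nor $h$. If there is no such distance, then $h\equiv0$. So it suffices to consider the fewer than $n^2$ cutoffs $dist(p_a,p_{a'})$.

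Fix the indices $a,a'$, and split the index set into two halves. For a half $I$, condition on the points indexed by $I\cup\{a,a'\}$. The other $m\ge n/3$ points remain independent with law $\mu$. For $q\in P_I$, the density $\rho(q)$ is now a constant plus the number of these $m$ points in the fixed set $B_q$.

Intersections of a cube and a ball have bounded VC-dimension. Hence $Q\cap P_I$ is one of $n^{O(1)}$ sets determined by the conditioning. Apply Theorem 2 to each of them, and take a union bound, also over $a,a',I,g$. Since
$$\mathrm{Near}_Q(g)\cap P_I\subseteq\mathrm{Near}_{Q\cap P_I}(g),$$
we find that $\mathrm{Near}_Q(g)$ is covered by $2n^\gamma$ sets, within each of which $n\mu(B_p\triangle B_q)\le3g^2n^\gamma$.

Separately, condition on $p_a,p_{a'},p,q$ and apply a Chernoff bound. W.h.p. all such quadruples satisfy $h(p,q)\le2n\mu(B_p\triangle B_q)+O(\log n)$. Within one covering set we therefore have
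$$h\le6g^2n^\gamma+O(\log n)<g^2n^{2\gamma}/768.\qquad∎$$

By Lemmas 4 and 6, each of the $O(\log n)$ rounds has at most $2n^\gamma$ anchors. Theorem 1 and (1) then give the following.

**Corollary 1 (Time complexity of Top-Search).** *On the event of Lemma 6, Top-Search w.h.p. spends $n^{O(\gamma)}s_c^\alpha$ time in a cell $c$. If every cell meets $O(1)$ balls of a family, searching all of them takes $n^{1+O(\gamma)}\rho_{avg}^{\alpha-1}$ time.*

## 5 Stem-DPC

Stem-DPC first uses Top-Search to find $p^*(c)$ and its exact density for every cell. Every stem point, and hence every center, is one of these points.

**Cluster center computation.**

1. Build a coarse grid of side $\delta_{min}/\sqrt d$. In each coarse cell, keep the highest of the points $p^*(c)$ lying there.
2. Report a kept point $p$ if $\rho(p)\ge\rho_{min}$ and Top-Search returns $p$ on the open ball of radius $\delta_{min}$ around $p$.

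A point discarded in step 1 has a higher point at distance less than $\delta_{min}$. Step 2 tests Definition 3 directly. Every fine cell meets $O(1)$ of the searched balls, so Corollary 1 applies.

**Dependent point computation.** Initially all $p^*(c)$ are active. For $t=d_{cut},2d_{cut},4d_{cut},\dots$, until only one point is active, do the following for each active $p$.

1. Run Top-Search on the open ball of radius $t$ around $p$. Reuse the previous answer if the ball has gained no point.
2. If the answer is not $p$, sort the points of this ball by distance from $p$. By binary search, find the smallest closed ball around $p$ whose highest point is not $p$. That point is a dependent point of $p$. Deactivate $p$.

The last active point is the highest point of $P$.

In the first stage, there is one active point per cell. In a later stage, active points are at least $t/2$ apart, since the lower of two closer points would already have been deactivated. So in every stage each cell meets $O(1)$ of the balls, and a grid of side $t$ lists their contents in $O(n\log n)$ time. Binary search adds a factor $O(\log n)$. There are $O(\log(2+\mathrm{diam}(P)/d_{cut}))$ stages.

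**Analysis.** On any input, Stem-DPC makes polynomially many calls to Sqrt-Count, so w.h.p. all of them succeed. Lemma 4 and Corollary 1 give our main result, after rescaling $\gamma$.

**Theorem 3 (Exactness and time complexity of Stem-DPC).** *Fix $d\ge2$ and $\gamma>0$, and let $k=\lceil d/2\rceil$.*

*(a) On every input, Stem-DPC w.h.p. returns exactly the cluster centers. It also returns the exact density, dependent distance and dependent point of every stem point.*

*(b) If $P$ is an i.i.d. sample from any distribution, then w.h.p. the centers are found in time*
$$O\big(n^{1+\gamma}\rho_{avg}^{(k-1)/(k+1)}\big),$$
*which is $O(n^{1+\gamma})$ in the plane. The stem costs an additional factor $O(\log(2+\mathrm{diam}(P)/d_{cut}))$. The parameters $d_{cut},\rho_{min},\delta_{min}$ and the tie-breaking order may depend arbitrarily on $P$.*

**Remark 1.** To obtain a clustering, link every other point of a cell $c$ to $p^*(c)$, as Approx-DPC does. These links are shorter than $d_{cut}$ and lead to higher points. For these other points, we do not claim exact densities, noise flags or labels.

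## 6 Hardness

**The plane.** Theorem 3 assumes a random input and avoids computing most densities. Both restrictions are needed, unless Hopcroft's problem is much easier than it is believed to be.

**Theorem 4.** *Hopcroft's problem for $s$ points and $s$ lines with integer data reduces, in $O(s\log s)$ randomized time, to each of the following:*

*(a) deciding whether a given planar multiset of $3s$ points has a cluster center;*

*(b) computing all local densities of two planar i.i.d. samples of size $O(s\log s)$.*

*Proof.* After an integer shear, no line is vertical. Write each line as $\lambda=0$, where $\lambda$ is an integer affine form with a positive $y$-coefficient. Stretch the $x$-axis until all slopes have magnitude at most $1/100$. The values of $\lambda$ at the input points remain integers.

For each line, consider three halfplanes:
$$\text{(i) }\lambda>-\tfrac12,\qquad\text{(ii) }\lambda>\tfrac12,\qquad\text{(iii) }\lambda<\tfrac12.$$
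Inside each, take the open disk of radius $d_{cut}$ that touches its boundary on the $y$-axis. Let $d_{cut}$ be a sufficiently large polynomial in the largest input magnitude. Then each disk contains the same input points as its halfplane. The input points lie within $d_{cut}/10$ of the origin. The disk centers lie within $d_{cut}/10$ of $(0,d_{cut})$ for types (i) and (ii), and of $(0,-d_{cut})$ for type (iii).

(a) Take the input points and the disk centers of types (i) and (iii). An input point has density $2s$ plus the number of lines through it. A disk center has density at most $2s$. With $\rho_{min}=2s+1$, a cluster center exists if and only if there is an incidence.

(b) Draw $O(s\log s)$ objects uniformly and independently from the points and lines, so that w.h.p. every object appears. Represent each drawn line by its type (i) center in the first sample, and by its type (ii) center in the second. Each sample is i.i.d. An input point has different densities in the two samples if and only if it lies on a line. ∎

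**Higher dimensions.** Consider deciding whether $s$ red and blue points contain a red–blue pair at distance less than 1. A grid reduces this to instances of total size $O(s)$ in which each color has diameter less than 1.

**Theorem 5.** *Such an instance of size $s$ reduces to finding the cluster centers of an i.i.d. sample of size $O(s\log s)$ in the same dimension.*

*Proof.* Sample uniformly from the instance, so that w.h.p. every point appears. Let $n_R$ and $n_B$ count the red and blue samples. Set $d_{cut}=1$, $\rho_{min}=0$, and $\delta_{min}$ larger than both 1 and the diameter. The only center is the highest point. Its density, found by one scan, exceeds $\max(n_R,n_B)$ if and only if a close red–blue pair exists. ∎

For $d\ge5$, the bichromatic problem is at least as hard as Hopcroft's problem [11]. Near-linear time for every distribution should therefore not be expected there. Our exponent $\alpha$ equals that of the classical bichromatic algorithm [1], but we do not claim that it is optimal for $d\ge3$. In particular, a recent preprint gives a near-linear algorithm for that problem in dimension three [23].

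## 7 Conclusion

Earlier DPC algorithms guarantee the exact centers by computing every local density. We showed that sampled data make this unnecessary, whatever the distribution. In the plane, the exact centers take $O(n^{1+\gamma})$ time, and the stem costs one more logarithmic factor. In higher dimensions, the exponent is that of exact counting in dimension $\lceil d/2\rceil$. Two questions remain open: whether near-linear time is possible for $d=3$, and whether exact labels for all points can be obtained within the same bounds.
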